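\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tM}{\tilde{M}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Robust Near-Separable Nonnegative Matrix Factorization \\ in Sublinear Time}
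\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative matrix is \emph{separable} if a few of its columns generate all the others. Gillis and Luce (`Robust near-separable nonnegative matrix factorization using linear optimization', JMLR 2014) showed that a linear program recovers these $r$ columns, and their number, from an $m$-by-$n$ matrix under any $\ell_1$ noise of level $\epsilon \leq \kappa(1-\beta)/15$. Here $\kappa$ is the conditioning and $\beta$ bounds the mixing weights. Their method has two costs: (i) it takes $\Omega(mn^2)$ operations, and (ii) it reads the whole matrix. In this paper, we show that randomized algorithms can avoid both while tolerating more noise. Our main algorithm succeeds for $\epsilon \leq \kappa(1-\beta)/11$ and, for fixed $\epsilon$, reads $\cO(mr+nr\log n)$ entries and performs $\cO(mr+nr^2\log^5 n)$ operations. We prove that $\Omega((m+n)r)$ entries are necessary. A second algorithm succeeds for $\epsilon \leq \kappa(1-\beta)/7$ in $\cO(mnr\log n)+(m+n)\poly(r,\log(mn/\epsilon))$ operations. This answers a question of Gillis and Luce, up to the logarithmic factor and the additive term. Finally, we extend the results to near duplicates and to outliers.
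\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, robustness to noise, sublinear algorithms, query complexity, multiplicative weights.

\section{Introduction}

Nonnegative matrix factorization (NMF) writes a matrix $M \in \mathbb{R}^{m\times n}_+$ as a product $WH$ of two nonnegative matrices with inner dimension $r$, so that each data point becomes an additive mixture of $r$ parts. The problem is NP-hard \cite{V09}. It becomes tractable \cite{AGKM12} when $M$ is \emph{$r$-separable}, meaning that
\[
M = WH, \qquad H = [I_r,\,H']\,\Pi, \qquad W, H' \geq 0,
\]
for a permutation matrix $\Pi$. The columns of $W$ then occur in $M$, and we call their indices the \emph{anchors}. They are the anchor words of topic modeling and the pure pixels of hyperspectral imaging. We work throughout in the following setting.
\begin{quote}
(Near-Separable NMF) \emph{The matrix $M$ is $r$-separable with $r\geq2$, and its columns sum to one. We are given a number $0<\epsilon\leq 1/7$ and access to the entries of $\tM = M+N$, where each column of $N$ has $\ell_1$ norm at most $\epsilon$. The task is to recover $r$ and, approximately, the columns of $W$.}
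\end{quote}
The noise is otherwise arbitrary, and $W$ may be rank deficient. Note that the columns of $W$ and $H$ also sum to one. Two parameters govern the difficulty of an instance. The \emph{conditioning} $\kappa \leq 1$ is the smallest $\ell_1$ distance from a column of $W$ to the cone generated by the other ones. The number $\beta\in[0,1]$ is an upper bound on the entries of $H'$; it is close to one when the data contain near duplicates of the anchors.

\paragraph{Notation}
We write $A_j=A(:,j)$, $\norm{A}_1=\max_j\norm{A_j}_1$, $[n]=\{1,\dots,n\}$ and $\ell=\ln(n/\epsilon)$. The all-ones vector is $e$, the unit vectors are $e_i$, and $\Delta$ is the unit simplex. The operations $\min$, $\max$, $|\cdot|$ and $(\cdot)_+$ act entrywise on vectors. The $\ell_1$ distance is denoted by $\dist$, and the distance to the empty set is infinite. The set of anchors is $\cA$. We index the rows of $H$ by $\cA$, so that $M_j=\sum_{k\in\cA}H(k,j)M_k$.

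For a nonzero $u\in\mathbb{R}^m_+$, a \emph{$(u,q)$-sampler} is the random linear map $D:\mathbb{R}^m\to\mathbb{R}^q$ given by
\[
(Dv)(l)=\frac{\norm{u}_1}{q}\,\frac{v(i_l)}{u(i_l)},\qquad 1\leq l\leq q,
\]
where $i_1,\dots,i_q$ are drawn independently from the distribution $u/\norm{u}_1$. We count operations on real numbers, including elementary functions and uniform random draws. A discrete distribution can then be sampled in constant time after a linear-time setup (the alias method). The notation $\tilde{\cO}$ hides powers of $\log(mn/\epsilon)$.

\subsection{The Linear Programming Model of Gillis and Luce}

Building on Hottopixx \cite{BRRT12}, Gillis and Luce \cite{GL14} solve
\begin{equation}\label{LP}
\min_{X\in\mathbb{R}^{n\times n}_+} p^T\diag(X)\quad\text{such that}\quad \norm{\tM-\tM X}_1\leq\rho\epsilon,\quad X(i,j)\leq X(i,i)\leq1\ \text{ for all } i,j,
\end{equation}
where $p>0$ and $\rho>0$, and they keep the columns with a large diagonal entry. Their main result \cite[Theorem~1]{GL14} says that the output $\tW$ satisfies
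\begin{equation}\label{goal}
\norm{W-\tW(:,P)}_1\leq\epsilon\quad\text{for some permutation } P
\end{equation}
whenever $\epsilon\leq\frac{\kappa(1-\beta)\min(1,\rho)}{5(\rho+2)}$. The best choice, $\rho=1$, gives the tolerance $\kappa(1-\beta)/15$. This bound is linear in $\kappa$, it does not depend on $m$, $n$ or $r$, and $r$ is not an input. The method has two drawbacks.
\begin{enumerate}
\item Its cost is $\Omega(mn^2)$. The conclusion of \cite{GL14} asks whether the same robustness can be obtained more cheaply, for instance in $\cO(mnr)$ operations.
\item It reads all $mn$ entries, although the two factors contain only $(m+n)r$ numbers.
\end{enumerate}
To our knowledge, no published method removes either drawback at this level of robustness.
\begin{itemize}
\item Mizutani \cite{M22} removes the need to know $\epsilon$, with a model of the same size. First-order methods for related models \cite{GL18,NFW22} still compare all pairs of columns.
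\item The successive projection algorithm (SPA) takes $\cO(mnr)$ operations but needs $W$ to have full column rank \cite{GV14,BG25}. Its nonnegative variant \cite{G14} does not, but its proven tolerance is a higher power of a Euclidean conditioning parameter.
\item The vertex enumeration method of \cite{AKZ18} tolerates Euclidean noise proportional to the margin. Its cost bound involves a number of vertices of the \emph{noisy} hull, which may be $n$. The fast greedy method of \cite{BHR16} approximates the hull with Euclidean error of order $\epsilon^{1/3}$.
\item The compression scheme of \cite{BLRG14} makes a full pass over the matrix, and the quantum-inspired method of \cite{CLSYZ19} assumes a sampling data structure built from all entries. Low-rank approximation from few entries is known for other classes, such as positive semidefinite matrices \cite{MW17}.
\end{itemize}

\subsection{Contribution and Outline of the Paper}

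We obtain the conclusion \eqref{goal} from the same input and under weaker conditions on the noise, at a much lower cost; see Table~\ref{tab}.
\begin{itemize}
\item Section~\ref{sec:sweep} removes the first drawback, with a cost that depends only polylogarithmically on $1/\epsilon$ (Theorem~\ref{th:lin}).
\item Section~\ref{sec:few} contains our main result, which removes the second drawback: it suffices to read $\cO(r\log(1/\epsilon))$ columns and $\cO(r\ell/\epsilon^2)$ entries of every other column (Theorem~\ref{th:main}). For fixed $\epsilon$, this is optimal up to a factor $\log n$ (Theorem~\ref{th:low}). The same entries suffice in the presence of near duplicates (Theorem~\ref{th:dup}).
\item Section~\ref{sec:out} treats outliers, and gains a factor of order $n$ in noise tolerance over the corresponding theorem of \cite{GL14} (Theorem~\ref{th:out}).
\end{itemize}
Our algorithms are randomized, and the input is fixed before their random choices are made. The contribution is theoretical: the exponents in the running times are large, and we report no experiments.

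\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Noise tolerance & Entries read & Operations & Input\\ \hline\hline
Hottopixx \cite{G13} & $\frac{\kappa(1-\beta)}{9(r+1)}$ & $mn$ & $\Omega(mn^2)$ & $\epsilon,r$\\
Mizutani \cite{M22} & $\frac{\kappa(1-\beta)}{9(r+1)}$ & $mn$ & $\Omega(mn^2)$ & $r$\\
Model \eqref{LP} \cite{GL14} & $\kappa(1-\beta)/15$ & $mn$ & $\Omega(mn^2)$ & $\epsilon$\\ \hline
Theorem~\ref{th:lin} & $\kappa(1-\beta)/7$ & $mn$ & $\tilde{\cO}(mnr+(m+n)\poly(r))$ & $\epsilon$\\
Theorem~\ref{th:main} & $\kappa(1-\beta)/11$ & $\tilde{\cO}(mr+nr/\epsilon^2)$ & $\tilde{\cO}(mr+nr^2/\epsilon^6)$ & $\epsilon$\\ \hline
\end{tabular}
\caption{Algorithms that guarantee \eqref{goal}.}\label{tab}
\end{table}

\section{Avoiding the Quadratic Cost}\label{sec:sweep}

We replace the model \eqref{LP} by small separation problems. Fix a matrix $Y$ with $n$ columns and numbers $\tau,\eta>0$. For $\cS\subseteq[n]$, let $d(j,\cS)=\dist(Y_j,\conv Y(:,\cS))$. By the minimax theorem,
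\begin{equation}\label{dual}
d(j,\cS)=\max_{\norm{f}_\infty\leq1}\ \min_{i\in\cS}\ f^T(Y_j-Y_i).
\end{equation}
A correct \emph{test of $j$ against $\cS$} gives one of two answers:
\begin{itemize}
\item `close', which is allowed only if $d(j,\cS)\leq\tau+\eta$, or
\item a \emph{separator}, that is, a vector $f$ with $\norm{f}_\infty\leq1$ and $f^T(Y_j-Y_i)>\tau$ for all $i\in\cS$.
\end{itemize}
When $\cS$ is empty, the answer is the separator $f=0$.

Algorithm~\ref{sweep} maintains a weight vector $x$, which plays the role of $\diag(X)$ in \eqref{LP}. Each column is tested against a small sample drawn according to $x$. A close column cannot be an anchor. A separator shows a direction in which the sample lacks an anchor, and the weights in that direction are doubled. The sweep leaves a short list $\cJ$ that contains all the anchors.

\begin{algorithm}[ht]
\caption{Extracting Anchors by Reweighting}\label{sweep}
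\begin{algorithmic}[1]
\REQUIRE A matrix $Y$ with $n$ columns, and numbers $0<a\leq\tau$ and $\eta>0$.
\ENSURE An index set $\cK$.
\STATE Set $x=e/n$, $\cJ=\emptyset$ and $t=1$. Let $\cS_1$ consist of one uniformly drawn index.
\FOR{$j=1,\dots,n$}
\IF{the test of $j$ against $\cS_t\setminus\{j\}$ returns a separator $f$}
\STATE Add $j$ to $\cJ$, and let $\cC=\{i\neq j \mid f^TY_i\geq f^TY_j-a\}$.
\STATE If $\sum_{i\in\cC}x(i)\leq1$, double $x(i)$ for all $i\in\cC$.
\STATE Set $t\leftarrow t+1$. Form $\cS_t$ from $\lceil t\norm{x}_1\rceil$ independent draws from $x/\norm{x}_1$.
\ENDIF
\ENDFOR
\STATE Let $\cK$ be the set of $j\in\cJ$ whose test against $\cJ\setminus\{j\}$ returns a separator.
\end{algorithmic}
\end{algorithm}

Reweighting for polytope approximation is due to Clarkson \cite{C93}; see also \cite[Section~3.1]{BHR16}. The single sweep follows \cite{C94}, and the threshold on the weight of $\cC$ comes from online set cover \cite{AAABN09}. Two features adapt these ideas to our problem. The gap $\tau-a$ absorbs the noise, so that the sample size depends on $r$ instead of $m$. The growing factor $t$ makes it unnecessary to know $r$.

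\begin{theorem}\label{th:lin}
Suppose that
\[
\epsilon\leq\frac{\kappa(1-\beta)}{7}.
\]
Run Algorithm~\ref{sweep} with $Y=\tM$, $a=2\epsilon$, $\tau=4\epsilon$ and $\eta=\epsilon/2$, using the test of Lemma~\ref{lem:test1}. With probability at least $1-1/n$, it returns $\cK=\cA$ after
\[
\cO(mnr\log n)+(m+n)\poly\big(r,\log(mn/\epsilon)\big)
\]
operations. In that case $\tW=\tM(:,\cK)$ satisfies \eqref{goal}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lin}. \end{proof}

When $m$ and $n$ both exceed the polynomial in the theorem, the cost is that of SPA times $\cO(\log n)$.

\begin{remark}[The constants]
If a quadratic cost is acceptable, comparing each column with the hull of all the others succeeds for $\epsilon<\kappa(1-\beta)/4$; see \eqref{gap} below, and \cite{AKZ18} for a Euclidean condition of the same form. The purpose of our constants is to cover the whole noise range of \cite[Theorem~1]{GL14} at a lower cost.
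\end{remark}

\section{Reading Few Entries}\label{sec:few}

In this section and its proofs, a negative entry of $\tM$ is replaced by zero when it is read. This does not increase the noise, so we assume $\tM\geq0$. The following instance shows why it is not obvious which entries should be read.

\begin{example}
Let $m=r+n$, $W=[e_1,\dots,e_r]$ and $N_j=\epsilon e_{r+j}$, and shuffle the rows. A uniform sample of $o(m)$ rows misses most of $W$. Moreover, all $n$ columns of $\tM$ are vertices of their hull, and their entrywise maximum has $\ell_1$ norm $r+n\epsilon$.
\end{example}

Algorithm~\ref{few} builds an \emph{envelope} $u\geq0$ with $\norm{u}_1=\cO(r)$ that dominates every column up to a mass $\cO(\epsilon)$. The part of a column above $u$ may be impossible to locate with a few reads. However, the part below $u$ can be measured by sampling rows from $u$, and the total mass is known to lie in $[1-\epsilon,1+\epsilon]$. Hence the \emph{deficit}
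\[
\sigma_j=1-\norm{\min(\tM_j,u)}_1
\]
reveals the unseen mass. The same observation underlies the estimation of total variation distance from probability queries \cite{CR14}. If the deficit exceeds $\epsilon$, some of the unseen mass belongs to $W$, and reading the column makes progress. Once all deficits are small, we clip the columns at $u$ and sample the rows.

\begin{algorithm}[ht]
\caption{Extracting Anchors from Few Entries}\label{few}
\begin{algorithmic}[1]
\REQUIRE Access to the entries of $\tM$, and the noise level $\epsilon$.
\ENSURE An index set $\cK$ and the matrix $\tW=\tM(:,\cK)$.
\STATE Set $u=0$ and $\eta=\epsilon/8$. Let $c$ be a large enough absolute constant.
\FOR{$\mu=\frac12,\frac14,\dots$, ending with the first value that is at most $\eta/3$,}
\FOR{$j=1,\dots,n$}
\STATE If $u=0$, set $\hat\sigma=1$. Otherwise draw a fresh $(u,\lceil c\norm{u}_1\ell/\mu^2\rceil)$-sampler $D$ and set $\hat\sigma=1-\norm{D\min(\tM_j,u)}_1$.
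\STATE If $\hat\sigma>\epsilon+2\mu$, read $\tM_j$ and set $u\leftarrow\max(u,\tM_j)$.
\ENDFOR
\ENDFOR
\STATE Draw one $(u,\lceil c\norm{u}_1\ell/\eta^2\rceil)$-sampler $D$, and set $Y_j=D\min(\tM_j,u)$ for all $j$.
\STATE Run Algorithm~\ref{sweep} on $Y$ with $a=\tau=17\epsilon/4$ and $\eta$, using the test of Lemma~\ref{lem:test2}.
\end{algorithmic}
\end{algorithm}

\subsection{Robustness Analysis for Isolated Anchors}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that
\[
\epsilon\leq\frac{\kappa(1-\beta)}{11}.
\]
With probability at least $1-\epsilon/n$, Algorithm~\ref{few} returns $\cK=\cA$, so that $\tW$ satisfies \eqref{goal}, and it uses
\[
\cO\Big(mr\log\frac1\epsilon+\frac{nr\ell}{\epsilon^2}\Big)\ \text{ entries of $\tM$}
\qquad\text{and}\qquad
\cO\Big(mr\log\frac1\epsilon+\frac{nr^2\ell^5}{\epsilon^6}\Big)\ \text{ operations.}
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

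No incoherence, sparsity or randomness is assumed on $W$, $H$ or $N$. The hypothesis that the columns of $M$ sum to one is that of \cite[Theorem~1]{GL14}. If raw data must first be normalized, the column sums have to be available, or be computed in one pass.

\begin{remark}[Knowing $r$ instead of $\epsilon$]
The input $\epsilon$ is only an upper bound on the noise, and larger values are cheaper. When $r$ is known, a good value can be found automatically. Let $\gamma=\kappa(1-\beta)>0$ and suppose that $\norm{N}_1\leq\gamma/12$. In the last line of Algorithm~\ref{sweep}, test against $[n]\setminus\{j\}$; this stays within the cost bound. Run Algorithm~\ref{few} with $\epsilon=\frac1{11}(\frac{11}{12})^i$ for $i=0,1,\dots$ until $r$ indices are returned. While $\epsilon\geq\norm{N}_1$, only anchors are returned, by \eqref{cover} below. Some trial value lies in $[\gamma/12,\gamma/11]$, and it yields all the anchors. The failure probabilities add up to $\cO(1/n)$, and $\tilde{\cO}(mr+nr/\gamma^2)$ entries are read. With the same input, \cite[Theorem~1]{M22} tolerates $\gamma/(9(r+1))$.
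\end{remark}

For fixed $\epsilon$, the number of entries in Theorem~\ref{th:main} is optimal up to a factor $\log n$. Some dependence on $1/\epsilon$ is also unavoidable.

\begin{theorem}\label{th:low}
Let $r\geq4$, $m\geq4r$, $n\geq2r$ and $0<\epsilon\leq1/44$. Consider a randomized algorithm that is given $\epsilon$ and $r$. Suppose that, on every input satisfying the hypothesis of Theorem~\ref{th:main}, with probability at least $2/3$ it reads at most $B$ entries and returns a matrix satisfying \eqref{goal}. Then
\[
B=\Omega\big((m+n)r+n\min(m,1/\epsilon)\big).
\]
This holds even if the inputs are restricted to $N=0$ and $\beta=1/2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:low}. \end{proof}

\subsection{Robustness Analysis in the Presence of Near Duplicates}

We now allow $\beta=1$. Algorithm~\ref{few} still produces a small set of columns of $Y$ whose hull $Q$ is close to every column, and we post-process this set with Algorithm~\ref{post}. The post-processing adapts the robust loners of Arora et al.\ \cite{AGKM12}. They delete a ball around a column, with a radius that depends on the conditioning. We delete instead a neighborhood of a shrunken copy of $Q$, namely
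\[
Q_j^\lambda=\lambda Y_j+(1-\lambda)Q ,
\]
so that the conditioning need not be known.

\begin{algorithm}[ht]
\caption{Post-Processing for Near Duplicates}\label{post}
\begin{algorithmic}[1]
\REQUIRE The noise level $\epsilon$, and $Y$, $\cJ$, $\cS_1,\cS_2,\dots$ from a run of Algorithm~\ref{few}.
\ENSURE An index set $\cK$ and the matrix $\tW=\tM(:,\cK)$.
\STATE Set $\nu=9\epsilon/2$, $\cR=\cJ\cup\bigcup_t\cS_t$, $Q=\conv Y(:,\cR)$ and $\cK=\emptyset$. Below, $\widehat{\dist}$ is a computed value between $\dist$ and $\dist+\epsilon/8$.
\FOR{$j=1,\dots,n$}
\STATE Let $\cN_j=\{i\in\cR\mid\widehat{\dist}(Y_i,Q_j^{1/2})\leq\frac32\nu\}$.
\STATE Call $j$ a \emph{loner} if $\widehat{\dist}(Y_j,\conv Y(:,\cR\setminus\cN_j))>5\nu$.
\STATE If $j$ is a loner and $\widehat{\dist}(Y_j,Q_i^{1/8})>\frac52\nu$ for all $i\in\cK$, add $j$ to $\cK$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:dup}
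Suppose that $\epsilon<\kappa/540$, with no condition on $\beta$. With probability at least $1-\epsilon/n$, Algorithm~\ref{few} followed by Algorithm~\ref{post} returns exactly $r$ columns, and
\[
\norm{W-\tW(:,P)}_1\leq104\,\frac{\epsilon}{\kappa}+\epsilon\quad\text{for some permutation } P.
\]
On the same event, the number of entries read is bounded as in Theorem~\ref{th:main}, and the number of operations is $\cO(mr\log(1/\epsilon))+n\poly(r,\ell,1/\epsilon)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:dup}. \end{proof}

In comparison, \cite[Theorem~3]{GL14} requires $\epsilon<\omega\kappa/(99(r+1))$, where $\omega\leq2$ is the smallest distance between two columns of $W$, and has error $49(r+1)\epsilon/\kappa+2\epsilon$. The method of \cite{AGKM12} has error $\cO(\epsilon/\kappa)$, but requires $\epsilon=\cO(\kappa^2)$ and takes the conditioning as an input. Both read the whole matrix.

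\section{Removing Outliers}\label{sec:out}

Following \cite[Section~3]{GL14}, let $M=[W,\,T,\,WH']\,\Pi$ be nonnegative with columns summing to one, where the $r_o$ columns of $T$ are outliers. In this section, $\kappa$ is the conditioning of $[W,T]$. As in \cite{GL14}, we assume that each column of $W$ is needed by some data point: for each $k$, some column of $WH'$ is at distance at least $\delta$ from the cone generated by $T$ and the columns of $W$ other than the $k$th.

We first run the algorithm of Theorem~\ref{th:lin} and obtain $\cK$. Then, for each $k\in\cK$, we test the indices $j\notin\cK$ against $\cK\setminus\{k\}$, stopping at the first separator. We keep $k$ if a separator is found.

\begin{theorem}\label{th:out}
Suppose that
\[
\epsilon\leq\frac{\min(\kappa(1-\beta),\,\delta)}{7}.
\]
With probability at least $1-1/n$, the columns kept by this procedure satisfy \eqref{goal}, and the cost is that of Theorem~\ref{th:lin} with $r+r_o$ in place of $r$.
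\end{theorem}
\begin{proof} See Appendix~\ref{app:out}. \end{proof}

The tolerance in \cite[Theorem~4]{GL14} is $\min(\kappa,\delta,\zeta)(1-\beta)/(20(n-1))$, where $\zeta$ measures the angle between the cone of $T$ and the column space of $W$. A variant described there replaces $n$ by $r+r_o$. Theorem~\ref{th:out} has neither factor and needs no angle condition.

\section{Conclusion and Further Work}

We have shown that the robustness of the model \eqref{LP} requires neither a quadratic cost nor access to the whole matrix. For a fixed noise level, the number of entries needed is $(m+n)r$ up to a logarithmic factor. We leave the following questions open.
\begin{itemize}
\item How many entries per column are needed as a function of $\epsilon$? For large $m$, our bounds are $\Omega(r+1/\epsilon)$ and $\tilde{\cO}(r/\epsilon^2)$.
\item For fixed $\epsilon$, can the running time also be reduced to $\tilde{\cO}((m+n)r)$?
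\item Can the additive term in Theorem~\ref{th:lin} be removed, or made small enough for practical use?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:lin}}\label{app:lin}

By the definition of $\kappa$ and \eqref{dual}, for each $k\in\cA$ there is a vector $f_k$ with $\norm{f_k}_\infty\leq1$ and $f_k^T(M_k-M_l)\geq\kappa$ for all other anchors $l$. Therefore
\begin{equation}\label{fk}
f_k^T(M_k-M_j)\geq\kappa\,(1-H(k,j))\qquad\text{for all } j.
\end{equation}
Also, $H(k,j)\leq\beta$ for all $j\neq k$.

The first lemma analyzes Algorithm~\ref{sweep} for a general matrix. The second one implements the test.

\begin{lemma}\label{lem:sweep}
Let $0<\varphi<1$, and suppose that
\begin{itemize}
\item[(a)] $d(j,\cA)\leq a$ for all $j$, and
\item[(b)] $\norm{Y-L}_1\leq(\tau-a)/2$ for some matrix $L$ of rank at most $p$.
\end{itemize}
Outside an event of probability at most $\varphi$, every run of Algorithm~\ref{sweep} with correct tests satisfies
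\[
|\cJ|=\cO\big((p+r)\log n+\log(1/\varphi)\big),
\]
and each sample consists of $\cO(|\cJ|\,r\log n+1)$ draws. If in addition
\begin{itemize}
\item[(c)] $d(k,[n]\setminus\{k\})>\tau+\eta$ for all $k\in\cA$,
\end{itemize}
then every run with correct tests returns $\cK=\cA$.
\end{lemma}
\begin{proof}
Write $x(F)=\sum_{i\in F}x(i)$. We first count the doubling steps. At most $r$ of them have $j\in\cA$. If $j\notin\cA$, then (a) and \eqref{dual} give an anchor $k$ with $f^T(Y_j-Y_k)\leq a$, so $k\in\cC$. The weight of an anchor starts at $1/n$ and is doubled only while it is at most one, hence at most $1+\log_2n$ times. There are thus at most $b=r(2+\log_2n)$ doubling steps. Each adds at most one to $\norm{x}_1$, so $\norm{x}_1\leq1+b$ throughout. Since $t\leq|\cJ|+1$, the bound on the number of draws follows.

Next, let $\mathcal{F}$ be the family of all sets $\{i\neq j\mid f^TL_i\geq\theta\}$, for arbitrary $j$, $f$ and $\theta$. Halfspaces in dimension $p$ have VC dimension $p+1$, so Sauer's lemma gives $|\mathcal{F}|\leq n(n+1)^{p+1}$. Given the past, $\cS_t$ misses a fixed set $F$ with $x(F)>1$ with probability at most
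\[
(1-1/\norm{x}_1)^{t\norm{x}_1}\leq\exp(-t).
\]
Let $t_0=\lceil\ln(2|\mathcal{F}|/\varphi)\rceil$. By a union bound, with probability at least $1-\varphi$, every sample $\cS_t$ with $t\geq t_0$ meets every $F\in\mathcal{F}$ whose current weight exceeds one.

On this event, consider a separator $f$ found during the sweep while $t\geq t_0$, and put
\[
F=\{i\neq j\mid f^TL_i\geq f^TY_j-(\tau+a)/2\}.
\]
By (b), we have $\cC\subseteq F$, and every $i\in F$ satisfies $f^T(Y_j-Y_i)\leq\tau$. Thus $F$ misses $\cS_t$. Hence $x(\cC)\leq x(F)\leq1$, and a doubling step takes place. This proves $|\cJ|\leq t_0+b$.

Under (c), no anchor is ever declared close, so $\cA\subseteq\cK\subseteq\cJ$. For $j\in\cJ\setminus\cA$, we then have $d(j,\cJ\setminus\{j\})\leq a\leq\tau$. No separator exists for $j$, and so $j\notin\cK$.
\end{proof}

We use three known facts.
\begin{itemize}
\item[(F1)] Given $A\in\mathbb{R}^{m\times s}$, $y\in\mathbb{R}^m$ and $\theta>0$, one can compute $h\in\Delta$ and $f$ with $\norm{f}_\infty\leq1$ and
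\[
\norm{y-Ah}_1\leq\min_i f^T(y-A_i)+\theta
\]
in $m\poly(s,\log(2+\norm{A}_1/\theta))$ operations. This is the ellipsoid method with accuracy certificates \cite{NOR10}: $h$ and $f$ are the averages, with the weights of the certificate, of the feasible iterates $h_t$ and of the vectors $\sign(y-Ah_t)$.
\item[(F2)] Given a nonzero $m$-by-$s$ matrix with column space $E$, one can compute in $m\poly(s,\log m)$ operations a vector $u\geq0$ with $1\leq\norm{u}_1\leq s^{3/2}$ and $|v|\leq\norm{v}_1u$ for all $v\in E$. Its entries are the $\ell_1$ norms of the rows of a well-conditioned basis \cite[Theorem~4]{DDHKM09}.
\item[(F3)] There is a constant $C$ with the following property. If $G$ has $\lceil C\log n\rceil$ rows of independent standard Cauchy entries, then for each fixed $v$ the median of $|Gv|$ lies in $(1\pm\frac1{40})\norm{v}_1$ with probability at least $1-n^{-9}$ \cite{I06}.
\end{itemize}
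The proof below controls differences of objective values instead of the values themselves. This idea is taken from active $\ell_1$ regression \cite{CD21,PPP21}.

\begin{lemma}\label{lem:test1}
Let $Y=\tM$, $\eta=\epsilon/2$ and $\tau=8\eta$, and let $\cS$ contain $s\geq1$ indices. There is a randomized preprocessing of $\cS$ of cost $m\Gamma$, where $\Gamma=\poly(s,\log(mn/\epsilon))$, with the following property. For each fixed $j$ and $\cS'\subseteq\cS$, with probability at least $1-n^{-8}$, the test of $j$ against $\cS'$ is correct and costs $\cO(m\log n)+\Gamma$, plus $m\Gamma$ if it returns a separator.
\end{lemma}
\begin{proof}
Let $E$ be the column space of $Y(:,\cS)$. The preprocessing computes $u$ as in (F2), with $U=\norm{u}_1$. It draws a $(u,q)$-sampler $D$, where $q$ is a large enough multiple of $U^2(s\log(2U)+\log n)$, and an independent matrix $G$ as in (F3). It stores $DY(:,\cS)$ and $GY(:,\cS)$. Note that $\norm{Dv}_1\leq U\norm{v}_1$ for all $v\in E$.

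Let $\cS'\neq\emptyset$ and $A=Y(:,\cS')$. The test uses (F1) to find $\hat h\in\Delta$ that minimizes $\norm{D(Y_j-Ah)}_1$ up to $\eta/8$. It answers `close' if the median of $|GY_j-GA\hat h|$ is at most $8.75\eta$. So far the cost is $\cO(m\log n)+\Gamma$. Otherwise, it applies (F1) to $A$ and $Y_j$ with $\theta=\eta/4$, and returns $f$.

Since $\hat h$ is independent of $G$, (F3) applies to $Y_j-A\hat h$. An answer `close' then implies $d(j,\cS')\leq\frac{40}{39}\,8.75\eta<9\eta$, so it is correct. We claim that, with probability at least $1-n^{-9}$,
\begin{equation}\label{claim}
d(j,\cS')\leq8.25\eta\quad\Longrightarrow\quad\norm{Y_j-A\hat h}_1\leq8.5\eta.
\end{equation}
As $\frac{41}{40}\,8.5<8.75$, the claim shows that $f$ is computed only when $d(j,\cS')>\tau+\eta/4$. In that case $f$ is a separator.

To prove the claim, let $h^*\in\Delta$ be such that $z=Y_j-Ah^*$ satisfies $\norm{z}_1\leq8.25\eta$. For $v\in E$, put
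\[
F(v)=\norm{z-v}_1-\norm{z}_1,\qquad F_D(v)=\norm{D(z-v)}_1-\norm{Dz}_1 .
\]
Both functions are convex and $U$-Lipschitz on $E$, and they vanish at zero. The value $F_D(v)$ is an average of $q$ independent terms bounded by $U\norm{v}_1$ in absolute value. Its mean is $F(v)$, because $v$ vanishes wherever $u$ does. The ball $\{v\in E\mid\norm{v}_1\leq20\eta\}$ has an $\eta/(32U)$-net with at most $(1920U)^s$ points. By Hoeffding's inequality, $|F_D-F|\leq\eta/16$ on this net with probability at least $1-n^{-9}$. Then $|F_D-F|\leq\eta/8$ on the ball.

The vector $\hat v=A(\hat h-h^*)$ satisfies $F_D(\hat v)\leq\eta/8$, so $F_D\leq\eta/8$ on the segment $[0,\hat v]$. On the boundary of the ball, we have $F\geq20\eta-2\norm{z}_1\geq3.5\eta$ and hence $F_D>\eta/8$. Therefore $\hat v$ lies in the ball, and $F(\hat v)\leq\eta/4$. This is \eqref{claim}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lin}}]
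For $Y=\tM$, the bound $\norm{N}_1\leq\epsilon$ and \eqref{fk} give
\begin{equation}\label{gap}
\norm{\tM_j-\tM(:,\cA)H_j}_1\leq2\epsilon\ \text{ for all } j,\qquad
d(k,[n]\setminus\{k\})\geq\kappa(1-\beta)-2\epsilon\ \text{ for } k\in\cA.
\end{equation}
The last quantity is at least $5\epsilon>\tau+\eta$. So (a) and (c) hold in Lemma~\ref{lem:sweep}, and (b) holds with $L=M$ and $p=r$. Take $\varphi=1/(2n)$.

We preprocess each sample that is used, and the final set $\cJ$, with fresh randomness. There are at most $n+1$ such sets. Each has $n$ possible tests, which are determined before its preprocessing. The conclusion of Lemma~\ref{lem:test1} thus holds for all tests, except with probability $2n^{-6}\leq1/(2n)$.

It follows that $\cK=\cA$, that $|\cJ|=\cO(r\log n)$, and that all preprocessed sets have size $\cO(r^2\log^2n)$. There are at most $2n$ tests, and at most $2|\cJ|$ of them return a separator. Each set $\cC$ costs $\cO(mn)$ to compute. Adding these costs gives the bound.
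\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first show that the compressed matrix $Y$ is near-separable with the same factor $H$. This does not require any condition on $\kappa$ or $\beta$.

\begin{lemma}\label{lem:comp}
With probability at least $1-\epsilon/(3n)$, Algorithm~\ref{few} constructs $Y$ from $\cO(mr\log(1/\epsilon)+nr\ell/\epsilon^2)$ entries and operations, and the following holds. The matrix $Y$ is nonnegative, has $\cO(r\ell/\epsilon^2)$ rows, and satisfies $\norm{Y}_1\leq2$ and
\begin{equation}\label{cover}
\norm{Y_j-Y(:,\cA)H_j}_1\leq\tfrac{17}{4}\epsilon\qquad\text{for all } j.
\end{equation}
Moreover, for each $k\in\cA$ there is a vector $g_k$ with $\norm{g_k}_\infty\leq1$ and
\begin{equation}\label{margin}
g_k^T(Y_k-Y_j)\geq\kappa\,(1-H(k,j))-\tfrac{51}{8}\epsilon\qquad\text{for all } j.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Sampling errors.} Let $D$ be a $(u,q)$-sampler and $U=\norm{u}_1$. Let $v$ be fixed, with $|v|\leq u$ and $\norm{v}_1\leq3$. Then $e^TDv$ is an average of $q$ independent variables with mean $e^Tv$, absolute value at most $U$, and second moment at most $3U$. For $0<\mu\leq1$, Bernstein's inequality gives
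\begin{equation}\label{bern}
\Pr\big(|e^TDv-e^Tv|>\mu\big)\leq2\exp\big(-q\mu^2/(8U)\big).
\end{equation}
With the sample sizes of the algorithm, this is at most $2(\epsilon/n)^{c/8}$. We apply \eqref{bern} to $\cO(n\log(1/\epsilon)+n^2)$ vectors, each determined before the corresponding sampler is drawn. For $c$ large enough, all the estimates are accurate with the stated probability, and we assume that they are. In particular, $|\hat\sigma-\sigma_j|\leq\mu$ at every step.

\emph{The envelope.} The deficits never increase, since $u$ only grows. A column that has just been read has $\sigma_j\leq\epsilon$, and a column that is passed over has $\sigma_j\leq\epsilon+3\mu$. Hence all deficits are at most $\epsilon+3\mu$ at the end of the pass with parameter $\mu$. They are at most $\epsilon+6\mu$ at its start; for the first pass this is trivial. Every value of $\mu$ exceeds $\eta/6=\epsilon/48$.

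Let $w=\max_{k\in\cA}M_k$, so that $M_j\leq w$ for all $j$, and consider the potential
\[
\Phi=\norm{(w-u)_+}_1 .
\]
Initially $\Phi\leq r$. Suppose that column $j$ is read, so that $\sigma_j-\epsilon>\mu$ just before. The vector $v=\min(M_j,\tM_j)$ satisfies $\norm{v}_1\geq1-\epsilon$. The potential decreases by
\[
\norm{(\min(w,\tM_j)-u)_+}_1\geq\norm{(v-u)_+}_1=\norm{v}_1-\norm{\min(v,u)}_1\geq\sigma_j-\epsilon .
\]
At the same time, $\norm{u}_1$ increases by
\[
\norm{\tM_j}_1-(1-\sigma_j)\leq\sigma_j+\epsilon\leq(1+2\epsilon/\mu)(\sigma_j-\epsilon)\leq97(\sigma_j-\epsilon).
\]
Therefore $\norm{u}_1\leq97r$ throughout.

For an anchor $k$, we have $\norm{(M_k-u)_+}_1=1-\norm{\min(M_k,u)}_1\leq\sigma_k+\epsilon$. So $\Phi\leq r(2\epsilon+6\mu)\leq102r\mu$ at the start of a pass, and at most $102r$ columns are read during that pass. There are $\cO(\log(1/\epsilon))$ passes. Each column read costs $\cO(m)$, including the setup for sampling from the new $u$. The bounds $\cO(r\ell/\mu^2)$ on the sample sizes form a geometric series, whose sum is $\cO(r\ell/\epsilon^2)$ per column. This proves the claims on the cost and on the number of rows.

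\emph{Clipping.} For the final $u$, let $Z_j=\min(\tM_j,u)$. Since $\sigma_j\leq\epsilon+\eta$,
\begin{equation}\label{clip}
\norm{\tM_j-Z_j}_1\leq2\epsilon+\eta\qquad\text{and}\qquad\norm{M_j-Z_j}_1\leq3\epsilon+\eta .
\end{equation}
Put $y=\tM(:,\cA)H_j$ and $z=Z(:,\cA)H_j$. Clipping is $1$-Lipschitz, so \eqref{gap} gives $\norm{Z_j-\min(y,u)}_1\leq2\epsilon$. We also have $z\leq\min(y,u)\leq y$, and $\norm{y-z}_1\leq2\epsilon+\eta$ by \eqref{clip}. Hence $\norm{Z_j-z}_1\leq4\epsilon+\eta$.

\emph{The final sample.} We have $Y=DZ$, and we use \eqref{bern} with $\mu=\eta$ for three kinds of vectors. Each is bounded by $u$ in absolute value and has norm at most $2(1+\epsilon)\leq3$. Taking $v=Z_j$ gives $\norm{Y}_1\leq2$. Taking $v=|Z_j-z|$ gives \eqref{cover}, since $4\epsilon+2\eta=17\epsilon/4$. Finally, take for $v$ the entrywise product of $f_k$ and $Z_k-Z_j$, and let $g_k(l)=f_k(i_l)$. By \eqref{fk} and \eqref{clip},
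\[
g_k^T(Y_k-Y_j)=e^TDv\geq\kappa(1-H(k,j))-2(3\epsilon+\eta)-\eta,
\]
which is \eqref{margin}.
\end{proof}

For the compressed matrix, we use a test whose cost is linear in the number of rows \emph{plus} the number of columns. It runs multiplicative weights with sampled matrix-vector products, in the manner of \cite{CHW12}.

\begin{lemma}\label{lem:test2}
Let $Y\in\mathbb{R}^{q\times n}_+$ with $\norm{Y}_1\leq2$, and let $\eta=\epsilon/8$. After a setup of cost $\cO(qn)$, any index can be tested against any set of $s\geq1$ indices in $\cO((q+s)\ell^2/\epsilon^4)$ operations. The test is correct with probability at least $1-\epsilon/(6n^2)$.
\end{lemma}
\begin{proof}
The setup prepares for sampling a row from each nonzero column. Let $A$ consist of the $s$ columns, let $d=\dist(Y_j,\conv A)$, and set $\theta=\eta/5$ and $R=\lceil32\theta^{-2}\ln(2s)\rceil$. The exponential weights method chooses $h_t\in\Delta$ from earlier vectors $c_1,\dots,c_{t-1}\in[-4,4]^s$. For every such sequence, it guarantees \cite[Theorem~2.2]{CL06}
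\begin{equation}\label{regret}
\frac1R\sum_{t=1}^Rh_t^Tc_t\leq\xi+\theta,\qquad\text{where }\ \xi=\min_i\frac1R\sum_{t=1}^Rc_t(i).
\end{equation}
We produce $c_t$ in two steps.

First, we compute $\hat y$ with $\norm{\hat y-Ah_t}_1\leq\theta$. Draw $i$ from $h_t$, draw $l$ from $A_i/\norm{A_i}_1$, and form $\norm{A_i}_1e_l$ (or zero if $A_i=0$). Let $\hat y$ be the average of $b$ independent copies. Its mean is $Ah_t$, and its expected $\ell_1$ error is at most $2\sqrt{q/b}$ by the Cauchy--Schwarz inequality. Changing one copy changes the error by at most $4/b$. By McDiarmid's inequality, $b=\cO((q+\ell)/\theta^2)$ copies suffice.

Second, we set $\phi_t=\sign(Y_j-\hat y)$ and compute $c_t(i)\in[-4,4]$ within $\theta$ of $\phi_t^T(Y_j-A_i)$, for each $i$. The term $\phi_t^TY_j$ is computed exactly. The term $\phi_t^TA_i$ is estimated by averaging $\norm{A_i}_1\phi_t(l)$ over draws of $l$ from $A_i/\norm{A_i}_1$. By Hoeffding's inequality, $\cO(\ell/\theta^2)$ draws suffice.

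There are $R(s+1)=\poly(n/\epsilon)$ estimates. With suitable constants, all are accurate with the stated probability. The total cost is $\cO(R(q+s)\ell/\theta^2)$, as claimed.

The test returns $f=\frac1R\sum_t\phi_t$ if $\xi>\tau+\theta$, and `close' otherwise. In the first case, $f^T(Y_j-A_i)\geq\xi-\theta>\tau$ for all $i$. For the second case, observe that
\[
h_t^Tc_t\geq\phi_t^T(Y_j-Ah_t)-\theta\geq\norm{Y_j-\hat y}_1-2\theta\geq d-3\theta .
\]
By \eqref{regret}, $d\leq\xi+4\theta\leq\tau+\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Condition on the event of Lemma~\ref{lem:comp}, and let $q$ be the number of rows of $Y$. In Lemma~\ref{lem:sweep}, (a) follows from \eqref{cover}, and (b) holds with $L=Y$ and $p=q$. By \eqref{margin}, each anchor $k$ satisfies
\[
d(k,[n]\setminus\{k\})\geq11\epsilon-\tfrac{51}{8}\epsilon=\tfrac{37}{8}\epsilon>\tfrac{35}{8}\epsilon=\tau+\eta,
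\]
which is (c). Take $\varphi=\epsilon/(3n)$. There are at most $2n$ tests, each with fresh randomness, so the total failure probability is at most $\epsilon/n$. Outside the failure events, $\cK=\cA$.

We also have $|\cJ|=\cO(r\ell^2/\epsilon^2)$, and each sample consists of $\cO(r^2\ell^3/\epsilon^2)$ draws. By Lemma~\ref{lem:test2}, the tests cost $\cO(nr^2\ell^5/\epsilon^6)$ in total. This dominates the cost of drawing the samples and the cost $\cO(|\cJ|\,qn)$ of computing the sets $\cC$. Reading $\tW$ takes $mr$ more entries. These bounds on the cost of Algorithm~\ref{sweep} do not use (c).
\end{proof}

\section{Proof of Theorem~\ref{th:low}}\label{app:low}

We use three random families of noiseless inputs with $\beta=1/2$. In the first two, one anchor is hidden among the mixed columns. In the third, the entries of $W$ must be learned.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:low}}]
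Stop the algorithm before it reads more than $B$ entries. For each family, averaging gives a deterministic decision tree of depth at most $B$ that succeeds with probability at least $2/3$. We extend it arbitrarily to matrices outside the family. To bound $\kappa$ from below, it suffices to give, for each column of $W$, a vector $f$ with $\norm{f}_\infty\leq1$ whose inner product is large with that column and nonpositive with the others.

\emph{A hidden anchor.} We define a matrix $M^0$ whose last $\lceil m/2\rceil$ rows are zero; we call these the empty rows. Each column $j\geq r$ has a marked row $a_j$, drawn independently and uniformly from a set of $p\leq m/2$ rows.
\begin{itemize}
\item[I.] Let $p=r-2$. Set $M^0_k=e_k$ for $k<r$. For $j\geq r$, draw $a_j$ from $\{2,\dots,r-1\}$ and set $M^0_j=\frac12(e_1+e_{a_j})$.
\item[II.] Let $p=\lfloor\min(m/4,1/(44\epsilon))\rfloor$, and let $v$ be the uniform distribution on $\{r,\dots,r+p-1\}$. Set $M^0_k=\frac12(e_k+v)$ for $k<r$. For $j\geq r$, set $M^0_j=\frac12(M^0_1+M^0_2)$ and draw $a_j$ from $v$.
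\end{itemize}
The input $M$ is obtained by drawing a column $j\geq r$ and an empty row $i$ uniformly, and exchanging the entries $(a_j,j)$ and $(i,j)$ of $M^0$. Its anchors are $1,\dots,r-1$ and $j$. In family~I, the vectors $e_1-e_i,e_2,\dots,e_{r-1},e_i$ show that $\kappa\geq1/2$. In family~II, the vectors $e_1-e_2,e_2-e_1,e_3,\dots,e_{r-1},e_i$ show that $\kappa\geq1/(2p)$. In both cases $\kappa\geq22\epsilon$, so the hypothesis of Theorem~\ref{th:main} holds.

Row $i$ of $W$ has an entry of at least $22\epsilon$, and the other empty rows of $W$ are zero. Hence a given output satisfies \eqref{goal} for at most one value of $i$.

Condition on $j$ and on all marks except $a_j$. Define a reference matrix $M^1$ as follows: in family~I, it is $M^0$ with column $j$ replaced by $e_1/2$; in family~II, it is $M^0$. Then $M^1$ does not depend on $(a_j,i)$, and the matrices $M$, $M^0$ and $M^1$ agree outside the entries $(a_j,j)$ and $(i,j)$. Consider the first $\lfloor p/10\rfloor$ entries of column $j$ read on input $M^1$, or all of them if there are fewer. They include one of the two special entries with probability at most $1/5$. If they do not, and if the run on $M^0$ reads at most $p/10$ entries of column $j$, then the three runs coincide.

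Now remove the conditioning. The run on $M^0$ does not depend on $j$, and it reads more than $p/10$ entries in at most $10B/p$ columns. Since $j$ is uniform among at least $n/2$ columns, it is one of these with probability at most $20B/(pn)$. The output on $M^1$ is independent of $i$, so it is correct for $M$ with probability at most $2/m\leq1/8$. Altogether,
\[
\frac23\leq\frac15+\frac{20B}{pn}+\frac18,
\]
and so $B\geq pn/60$. The two families give $B=\Omega(nr)$ and $B=\Omega(n\min(m,1/\epsilon))$.

\emph{Unknown columns.} Form $p=\lfloor(m-r)/2\rfloor$ disjoint pairs among the rows after the first $r$. Let $W_k=\frac12(e_k+v_k)$, where $v_k$ is the uniform distribution on a set containing one row of each pair. All these rows are chosen independently and uniformly. The first $r$ columns of $M$ are those of $W$, and the others equal $\frac12(W_1+W_2)$. The vectors $e_k$ show that $\kappa\geq1/2$.

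Suppose that $B\leq(r-2)p/2$. In each run, some column $k\in\{3,\dots,r\}$ then has at least $p/2$ pairs in which no entry is read. Take the smallest such $k$, and switch the chosen row in all its unread pairs. This is an involution of the family that preserves the run and moves $W_k$ by at least $1/2$ in $\ell_1$ norm. In a correct output, the column matched with $W_k$ is the only one whose $k$th entry exceeds $\epsilon$. The output is therefore wrong for at least one of the two inputs, and the success probability is at most $1/2$. Hence $B>(r-2)p/2=\Omega(mr)$.
\end{proof}

\section{Proof of Theorem~\ref{th:dup}}\label{app:dup}

We show that anchors are loners, that each loner is almost a copy of one anchor, and that the last condition in Algorithm~\ref{post} keeps one loner per anchor.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:dup}}]
We exclude the same failure events as in the proof of Theorem~\ref{th:main}. Let $\eta=\epsilon/8$ and $V=\conv Y(:,\cA)$, and note that $\kappa>120\nu$.

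Every index is either in $\cJ$ or was declared close during the sweep. So every column of $Y$, and hence every point of $V$, is within $\frac{35}{8}\epsilon\leq\nu$ of $Q$. By \eqref{cover}, every column of $Y$, and hence every point of $Q$, is within $\nu$ of $V$. If $H(k,i)\geq1/2$, then $Y(:,\cA)H_i\in\frac12Y_k+\frac12V$. Therefore
\begin{equation}\label{half}
H(k,i)\geq\tfrac12\quad\Longrightarrow\quad\dist(Y_i,Q_k^{1/2})\leq\tfrac{17}{4}\epsilon+\tfrac{35}{16}\epsilon\leq\tfrac32\nu-\eta .
\end{equation}
For $k\in\cA$, define $\psi_k(v)=g_k^T(Y_k-v)$. This function is affine and $1$-Lipschitz, and $\psi_k(Y_k)=0$. By \eqref{margin},
\begin{equation}\label{psi}
\psi_k(Y_j)\geq\kappa(1-H(k,j))-\tfrac32\nu\qquad\text{for all } j.
\end{equation}
In particular, $\psi_k\geq0$ on $V$, and so $\psi_k\geq-\nu$ on $Q$.

\emph{Anchors are loners.} Let $k\in\cA$. By \eqref{half}, every $i\in\cR\setminus\cN_k$ has $H(k,i)<1/2$. Thus $\psi_k(Y_i)\geq\kappa/2-\frac32\nu>5\nu$ for these $i$, and $k$ is a loner.

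\emph{Loners are almost pure.} Let $j$ be a loner. Then $d(j,\cR\setminus\cN_j)>4\nu$. By \eqref{dual}, there is $f$ with $\norm{f}_\infty\leq1$ and $f^T(Y_j-Y_i)>4\nu$ for all $i\in\cR\setminus\cN_j$. Let $k\in\cA$ maximize $f^TY_k$, and put $c_i=f^T(Y_k-Y_i)+\nu$. All columns are within $\nu$ of $V$, so $c_i\geq0$ for all $i\in[n]$. For $i\in\cR\setminus\cN_j$, we get $c_i=c_j+f^T(Y_j-Y_i)>4\nu$.

Choose convex weights $(\lambda_i)_{i\in\cR}$ with $\norm{Y_k-\sum_i\lambda_iY_i}_1\leq\nu$. Then $\sum_i\lambda_ic_i\leq2\nu$, so $\cN_j$ carries at least half of the weight. It follows that $\sum_i\lambda_iY_i\in\frac12\conv Y(:,\cN_j)+\frac12Q$. By the definition of $\cN_j$, this point is within $\frac34\nu$ of $\frac12Q_j^{1/2}+\frac12Q=Q_j^{1/4}$. Hence
\begin{equation}\label{quarter}
\dist(Y_k,Q_j^{1/4})\leq\tfrac74\nu .
\end{equation}
Applying $\psi_k$ gives $\frac14\psi_k(Y_j)-\frac34\nu\leq\frac74\nu$. Together with \eqref{psi}, this yields
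\begin{equation}\label{pure}
\psi_k(Y_j)\leq10\nu\qquad\text{and}\qquad\kappa(1-H(k,j))\leq11.5\,\nu .
\end{equation}
So $H(k,j)>1/2$, which determines $k$. We call $k$ the \emph{type} of $j$. An anchor is its own type.

\emph{One loner of each type is kept.} Let $j$ and $j'$ be loners of types $k$ and $k'$. If $k=k'$, then \eqref{half} and \eqref{quarter} give
\[
\widehat{\dist}(Y_{j'},Q_j^{1/8})\leq\tfrac32\nu+\tfrac78\nu\leq\tfrac52\nu .
\]
Conversely, suppose that $\widehat{\dist}(Y_{j'},Q_j^{1/8})\leq\frac52\nu$. Applying $\psi_{k'}$, and \eqref{pure} for $j'$, gives $\frac18\psi_{k'}(Y_j)-\frac78\nu\leq10\nu+\frac52\nu$. Thus $\psi_{k'}(Y_j)\leq107\nu$, and $\kappa(1-H(k',j))\leq108.5\,\nu$ by \eqref{psi}. If $k\neq k'$, then $H(k,j)+H(k',j)\leq1$, and adding the second inequality of \eqref{pure} gives $\kappa\leq120\nu$. This is a contradiction, so $k=k'$.

The set $\cK$ therefore contains exactly one loner $j$ of each type $k$. By \eqref{pure},
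\[
\norm{\tM_j-M_k}_1\leq\epsilon+2(1-H(k,j))\leq\epsilon+104\,\epsilon/\kappa .
\]
Finally, $|\cR|=\poly(r,\ell,1/\epsilon)$ by Lemma~\ref{lem:sweep}. Algorithm~\ref{post} computes at most $n(|\cR|+1+r)$ distances to polytopes given by at most $|\cR|$ points. By (F1), each costs $\poly(r,\ell,1/\epsilon)$. Only the final output columns need to be read, which takes $mr$ more entries.
\end{proof}

\section{Proof of Theorem~\ref{th:out}}\label{app:out}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:out}}]
The matrix $M$ is $(r+r_o)$-separable with basis $[W,T]$. By Theorem~\ref{th:lin}, $\cK$ consists of the indices of the columns of $W$ and $T$. We preprocess $\cK$ once, as in Lemma~\ref{lem:test1}. There are at most $n^2$ possible further tests, so the total failure probability is at most $1/(2n)+3n^{-6}\leq1/n$.

If $k$ is an outlier, then $\cK\setminus\{k\}$ contains the indices of all columns of $W$. Hence $d(j,\cK\setminus\{k\})\leq2\epsilon\leq\tau$ for all $j\notin\cK$, and $k$ is discarded. If $k$ is the index of a column of $W$, then some $j\notin\cK$ satisfies
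\[
d(j,\cK\setminus\{k\})\geq\delta-2\epsilon\geq5\epsilon>\tau+\eta,
\]
and $k$ is kept. The second stage makes at most $n(r+r_o)$ tests, of which $r$ return a separator. Lemma~\ref{lem:test1} gives the cost.
\end{proof}

\end{document}
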